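\documentclass[a4paper,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\scan}{\operatorname{scan}}
\newcommand{\Sel}{\operatorname{Sel}}
\newcommand{\zip}{\mathbin{\bowtie}}
\newcommand{\cat}{\mathbin{\|}}

\title{A Short Proof of Rotation Optimality for Prefix Scans in Bit-Reversed Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a packed ciphertext, data moves between slots by cyclic rotation. Bkakria, Mbodj, Omar, and Yaich determined the cost of computing all inclusive or all exclusive prefixes of $2^m$ monoid elements kept in bit-reversed order, when the available gates are rotations, public masks, and slotwise products. For $m\geq2$ and any nontrivial monoid, the minimum depth and the minimum number of rotations both equal $m$, and one circuit attains both with two state vectors and $2m-1$ packed products.

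We give a short, self-contained proof. The two halves of a bit-reversed input lie in the even and the odd slots. Doubling the offsets of the half-size circuit scans both halves at once, and a rotation by one joins them. This induction needs no description of blocks as cosets and no lemma about sibling blocks. Both lower bounds come from one induction over the gates. We also reprove, without roots of unity, that the offsets of an $m$-rotation scan have $2$-adic valuations $0,\ldots,m-1$, and we show that every such family of offsets is realized by an optimal scan.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Packed computation and the cost of a layout.}
Schemes such as $\mathsf{CKKS}$~\cite{CKKS17} encrypt a whole vector in one ciphertext. Arithmetic acts on each slot separately, and values in different slots are brought together by rotating the vector. Each rotation costs a key switch, so the order in which the data is stored affects the price of an algorithm. Bit-reversed order is of particular interest because fast transforms produce it.

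\paragraph{Motivating application: carry propagation.}
The carries of an encrypted radix integer are the prefix products of a sequence in a noncommutative monoid with three elements~\cite{CPL25}. On $n=2^m$ bit-reversed digits, the usual doubling scan, routed directly, takes $m(m+1)/2$ rotations. Bkakria, Mbodj, Omar, and Yaich~\cite{BMOY26} established this count, reduced it to $m$ with their \emph{replicated scan}, and proved that $m$ is optimal. Our purpose is to simplify the proof of their theorem.

\paragraph{The key idea: induct on the size, not on the level.}
The original proof fixes $n$ and follows the circuit through its levels. It must then locate every aligned block of every length among the slots, and check where a rotation sends it. We vary $n$ instead. All levels but the last are two interleaved copies of the circuit for $n/2$, so the induction hypothesis accounts for them. Only the last level is ever examined, and the fact needed there is that rotating $(a,b,a,b,\ldots)$ by one gives $(b,a,b,a,\ldots)$.

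\paragraph{Main theorem.}
Consider data-independent circuits built from public selections, slotwise monoid products, and cyclic rotations, with unlimited copying. Let $D$ be the depth in products, $T$ the number of products, and $R$ the number of rotation calls. Section~\ref{sec:model} gives the definitions.

\begin{theorem}[Bkakria, Mbodj, Omar, and Yaich]\label{thm:main}
Let $M$ be a monoid, not necessarily commutative, and let $m\geq2$. Consider the inclusive or the exclusive scan of $2^m$ elements of $M$, with input and output in bit-reversed order.
\begin{enumerate}
\item[(a)] Some circuit computes it with $D=R=m$ and $T\leq2m-1$, keeping only two vectors from one round to the next.
\item[(b)] If $|M|\geq2$, every circuit that computes it has $D\geq m$ and $R\geq m$.
\end{enumerate}
Thus, for $|M|\geq2$, the optimal costs are $D^\star(m)=R^\star(m)=m$.
\end{theorem}

The condition $|M|\geq2$ is implicit in~\cite{BMOY26}. It is necessary, because over the trivial monoid the output is a constant.

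\paragraph{Structure at equality.}
Under the hypotheses of part~(b), a scan with $R=m$ has one offset of each $2$-adic valuation $0,\ldots,m-1$. This is proved in~\cite[Section~4.3]{BMOY26} by evaluating a polynomial identity at roots of unity. We use a two-colouring of the residues. The same section sets aside the question of whether every family with these valuations belongs to a correct scan. Our induction shows that it does.

\paragraph{Rotation keys versus online calls.}
If only $K$ distinct offsets may be called and $K$ divides $m$, the minimum number of calls is $K(2^{m/K}-1)$, and the valuations of an optimal key set are forced~\cite[Section~6]{BMOY26}. The second assertion originally required a second roots-of-unity argument. We reduce it to the case $R=m$ by binary expansion.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of Theorem~\ref{thm:main}.} It consists of one induction over the gates (Section~\ref{sec:lower-count}) and one induction on $m$ (Section~\ref{sec:scan}), and it invokes no outside result.
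\item \textbf{Elementary proofs for the equality cases.} Both rigidity statements follow from Lemma~\ref{lem:basis}. Corollary~\ref{cor:converse} adds the converse for $R=m$. None of this is needed for Theorem~\ref{thm:main}.
\end{enumerate}

\paragraph{Comparison with the closest lines of work.}
The only earlier proof of Theorem~\ref{thm:main} that we know is the one in~\cite{BMOY26}. The circuit, the idea of replicating a total across slots, and the quantities counted in the lower bounds all come from that paper. Table~\ref{tab:compare} shows which parts of its argument we replace. The main saving is in the upper bound. For the lower bounds we only reorganize the same count. Our tools, the halving identity for prefixes~\cite{Skl60,LF80} and the recursive description of bit reversal~\cite{Mis94}, are classical.

\begin{table}[t]
\centering
\caption{Steps of the original proof and their replacements.}
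\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.52\linewidth}@{\qquad}p{0.41\linewidth}@{}}
\toprule
In~\cite{BMOY26} & Here\\
\midrule
Coset formulas for every aligned block and its children (\S3.3) & The halves lie in the even and odd slots\\
Sibling-copy lemma at every level, with a wraparound case (\S5.2) & Rotation by one exchanges the parities\\
Interval invariants for every level and position, in two cases (\S5.1, \S5.4) & The output of the half-size circuit\\
Two dependency lemmas, one using paths in a slot-expanded graph, each applied to both kinds of scan (\S4.1, \S4.2) & One lemma, applied once\\
Two group-ring factorizations (\S4.3, \S6.3) & One two-colouring\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope and limitations.}
We work in the model of~\cite{BMOY26}, with one full cycle of $2^m$ slots and no data movement other than counted rotations. We do not revisit its $\mathsf{CKKS}$ instantiation or its measurements, and we do not improve its bounds for $K\nmid m$.

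\paragraph{Organization.}
Section~\ref{sec:overview} works through an example and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:scan} prove parts (b) and (a) of Theorem~\ref{thm:main}. Section~\ref{sec:keys} treats key budgets, and Section~\ref{sec:related} gives further attributions.

\section{Technical Overview}\label{sec:overview}

With eight slots, the even slots hold the inputs numbered $0,2,1,3$ and the odd slots hold those numbered $4,6,5,7$. Each of these lists is a four-slot bit-reversed instance. Suppose that we have a four-slot circuit which returns the prefixes in a vector $P$ and the total in every slot of a vector $A$. With its offsets doubled, it never mixes even and odd slots, so it solves both instances at no extra cost.

It remains to multiply the prefixes of the second half on the left by the total $a$ of the first half. Every even slot of $A$ holds $a$, and one rotation brings it to every odd slot (Figure~\ref{fig:eight}). After that rotation each slot has both half-totals, so it can also form the total required for the next doubling.

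\begin{figure}[t]
\centering
\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcccccccc@{}}
\toprule
slot & 0&1&2&3&4&5&6&7\\
input index & 0&4&2&6&1&5&3&7\\
\midrule
$P$ & $[0{:}0]$&$[4{:}4]$&$[0{:}2]$&$[4{:}6]$&$[0{:}1]$&$[4{:}5]$&$[0{:}3]$&$[4{:}7]$\\
$A$ & $a$&$b$&$a$&$b$&$a$&$b$&$a$&$b$\\
$A$ rotated by $1$ & $b$&$a$&$b$&$a$&$b$&$a$&$b$&$a$\\
new $P$ & $[0{:}0]$&$[0{:}4]$&$[0{:}2]$&$[0{:}6]$&$[0{:}1]$&$[0{:}5]$&$[0{:}3]$&$[0{:}7]$\\
\bottomrule
\end{tabular}
\caption{The step from four slots to eight for the inclusive scan. Here $[i{:}j]$ is the ordered product of inputs $i,\ldots,j$, and $a=[0{:}3]$, $b=[4{:}7]$.}
\label{fig:eight}
\end{figure}

\section{Model and Preliminaries}\label{sec:model}

\subsection{Ordered monoid prefixes}

Fix a monoid $(M,\diamond,e)$ and let $n=2^m$. The \emph{total} of $x=(x_0,\ldots,x_{n-1})$ is $x_0\diamond\cdots\diamond x_{n-1}$. Entry $i$ of the sequence $\scan(x)$ is $x_0\diamond\cdots\diamond x_i$ in the inclusive case and $x_0\diamond\cdots\diamond x_{i-1}$ in the exclusive case, an empty product being $e$. Write $\cat$ for concatenation. In both cases, if $y$ has total $a$, then
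\begin{equation}\label{eq:halving}
\scan(y\cat z)=\scan(y)\cat\bigl(a\diamond\scan(z)\bigr),
\end{equation}
where $a$ multiplies every entry on the left.

\subsection{Packed cyclic-rotation circuits}

A vector has one entry of $M$ in each slot $p\in\Z_n$. We write $\mathbf a$ for a vector all of whose entries equal $a$. The following is the model of~\cite[Definition~1]{BMOY26}, with the gates listed in a topological order.

\begin{definition}\label{def:circuit}
A \emph{circuit} is a fixed list of gates. The operands of a gate may be the input vector, public constant vectors, or results of earlier gates, and each may be reused freely. There are three kinds of gate:
\begin{itemize}
\item \emph{selection} by a public mask $\mu\in\{0,1\}^{\Z_n}$, where $\Sel_\mu(U,V)[p]$ is $U[p]$ if $\mu[p]=0$ and $V[p]$ if $\mu[p]=1$;
\item \emph{product}, $(U\diamond V)[p]=U[p]\diamond V[p]$;
\item \emph{rotation} by a fixed offset $\delta\in\Z_n$, $\rho_\delta(V)[p]=V[p-\delta]$.
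\end{itemize}
\end{definition}

The numbers of products and rotations are $T$ and $R$. The \emph{depth} of a vector is the largest number of products on a path from the input to it. A vector with no such path is regarded as a constant, of depth zero. The depth of the output is $D$.

\subsection{Bit reversal and interleaving}

Let $\rev_m(i)$ be obtained by reversing the $m$ binary digits of $i$, and let $\br(x)$ be the vector with $x_i$ in slot $\rev_m(i)$. A \emph{scan circuit} maps $\br(x)$ to $\br(\scan(x))$ for every $x\in M^n$.

For vectors $U,V$ with $n/2$ slots, the \emph{interleaving} $U\zip V$ has $U[p]$ in slot $2p$ and $V[p]$ in slot $2p+1$. Reversal turns the leading bit of an index into the last bit of its slot, and reverses the other $m-1$ bits among themselves. Hence, for $y$ and $z$ of length $n/2$,
\begin{equation}\label{eq:zip}
\br(y\cat z)=\br(y)\zip\br(z).
\end{equation}

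\section{Lower Bounds and Rigidity}\label{sec:lower}

\subsection{Depth and rotation lower bounds}\label{sec:lower-count}

List the offsets of the $R$ rotations of a circuit, with repetitions, and let $\Sigma\subseteq\Z_n$ be the set of their subset sums. Then $0\in\Sigma$ and $|\Sigma|\leq2^R$.

\begin{lemma}[Support of an entry]\label{lem:support}
If a vector $V$ of the circuit has depth $d$, then $V[p]$ is determined by the inputs in a fixed set of at most $2^d$ slots, contained in $p-\Sigma$.
\end{lemma}

\begin{proof}
Induct along the list of gates, forming $\Sigma$ from the rotations met so far. Thus $\Sigma$ starts as $\{0\}$ and never shrinks. For the input take the set $\{p\}$, and for a constant take the empty set. A selection inherits the set of the operand named by $\mu[p]$. A product takes the union of two subsets of $p-\Sigma$, each of size at most $2^{d-1}$. A rotation by $\delta$ inherits the set of its operand at slot $p-\delta$, which lies in $p-(\delta+\Sigma)$, and it enlarges $\Sigma$ to $\Sigma\cup(\delta+\Sigma)$.\qed
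\end{proof}

Call a circuit \emph{global} if the output entry in some slot depends on the input in each of the other $n-1$ slots. If $|M|\geq2$, every scan circuit is global. Indeed, start from $x=(e,\ldots,e)$ and change any one of $x_0,\ldots,x_{n-2}$ to some $a\neq e$. The last prefix, of either kind, changes from $e$ to $a$. The next theorem therefore contains Theorem~\ref{thm:main}(b).

\begin{theorem}[Lower bounds]\label{thm:lower}
For $m\geq2$, a global circuit has $D\geq m$, $\Sigma=\Z_n$, and $R\geq m$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:support} to the entry in question. Its set contains all the other slots. So $2^D\geq n-1>2^{m-1}$, and $\Sigma$ contains every nonzero residue. As $0\in\Sigma$ too, $2^R\geq|\Sigma|=2^m$.\qed
\end{proof}

The conclusions about $\Sigma$ and $R$ survive if arbitrary slotwise gates are added to the model, because any union of subsets of $p-\Sigma$ lies in $p-\Sigma$.

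\subsection{Equality rigidity}

For a nonzero $\delta\in\Z_{2^m}$, the \emph{valuation} $\nu_2(\delta)\in\{0,\ldots,m-1\}$ is the exponent of $2$ in any integer representing $\delta$. The statement of the next lemma is known~\cite[Theorem~1.4]{CGKL25}; Section~\ref{sec:related} compares the proofs.

\begin{lemma}[Distinct valuations]\label{lem:basis}
If the subset sums of $\delta_0,\ldots,\delta_{m-1}$ cover $\Z_{2^m}$, then the $\delta_j$ are nonzero and their valuations are $0,\ldots,m-1$ in some order.
\end{lemma}

\begin{proof}
There are $2^m$ subsets, so each residue arises exactly once. In particular no $\delta_j$ is zero. Fix $j$, and colour a residue black if its subset contains $j$ and white otherwise. Adding $\delta_j$ maps the white residues onto the black ones, and hence, being a bijection, the black onto the white. Since $0$ is white, all odd multiples of $\delta_j$ are black. These include every residue of the same valuation as $\delta_j$, because odd numbers are invertible modulo $2^m$. But $\delta_k$ is white for every $k\neq j$. So the $m$ valuations are distinct.\qed
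\end{proof}

\begin{corollary}[Rigidity]\label{cor:rigid}
For $m\geq2$, a global circuit with $R=m$ has one offset of each valuation $0,\ldots,m-1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\Sigma=\Z_n$, so Lemma~\ref{lem:basis} applies.\qed
\end{proof}

\section{Rotation-Optimal Scan by Interleaving}\label{sec:scan}

\subsection{Construction}

The state is a pair of vectors $(A,P)$. On input $X$ it starts as $(X,X)$ for the inclusive scan and as $(X,\mathbf e)$ for the exclusive scan. The \emph{round} $(\delta,\mu)$ computes $B=\rho_\delta(A)$ and replaces the state by
\begin{equation}\label{eq:round}
A'=\Sel_\mu(A,B)\diamond\Sel_\mu(B,A),
\qquad
P'=\Sel_\mu(P,\,B\diamond P).
\end{equation}
Define a circuit $C_m$ on $2^m$ slots recursively. The circuit $C_0$ has no rounds. To obtain $C_m$, replace each round $(\delta,\mu)$ of $C_{m-1}$ by $(2\delta,\mu\zip\mu)$, and then append the round with offset $1$ and mask $(0,1,\ldots,0,1)$.

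\subsection{Correctness}

\begin{theorem}[Correctness]\label{thm:correct}
For every monoid and every $m\geq0$, the circuit $C_m$ on input $\br(x)$ ends with $P=\br(\scan(x))$ and with the total of $x$ in every slot of $A$.
\end{theorem}

\begin{proof}
For $m=0$ this describes the initial state. Let $m\geq1$, and split $x=y\cat z$ into halves with totals $a$ and $b$. Selections and products are slotwise, and
\[
\rho_{2\delta}(U\zip V)=\rho_\delta(U)\zip\rho_\delta(V).
\]
So the first $m-1$ rounds run $C_{m-1}$ on the even slots and, separately, on the odd slots. By~\eqref{eq:zip} the two inputs are $\br(y)$ and $\br(z)$. By induction the state is then
\[
A=\mathbf a\zip\mathbf b,
\qquad
P=\br(\scan(y))\zip\br(\scan(z)).
\]
In the last round $B=\rho_1(A)=\mathbf b\zip\mathbf a$, and each selection takes its first operand in the even slots and its second in the odd slots. Thus $A'=\mathbf a\diamond\mathbf b$, which holds the total of $x$ everywhere, and
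\[
P'=\br(\scan(y))\zip\br\bigl(a\diamond\scan(z)\bigr)=\br(\scan(x))
\]
by~\eqref{eq:zip} and~\eqref{eq:halving}.\qed
\end{proof}

\subsection{Complexity and exact optimality}

\begin{proof}[of Theorem~\ref{thm:main}]
The circuit $C_m$ has $m$ rounds. Each reads only $A$ and $P$ and uses one rotation and two products, neither of which feeds the other. Hence $D=R=m$. The last $A'$ is not needed, and omitting it leaves $T=2m-1$. With Theorem~\ref{thm:correct}, this proves~(a). Part~(b) was proved in Theorem~\ref{thm:lower}.\qed
\end{proof}

When the recursion is unrolled, round $d\in\{0,\ldots,m-1\}$ has offset $2^{m-d-1}$, and its mask is bit $m-d-1$ of the slot number. So $C_m$ is the replicated scan of~\cite[Section~5.3]{BMOY26}. The proof also permits other offsets.

\begin{corollary}[Converse of rigidity]\label{cor:converse}
Let $m\geq2$, and let $\delta_0,\ldots,\delta_{m-1}\in\Z_{2^m}$ be nonzero with $\nu_2(\delta_j)=j$. Over any monoid, some scan circuit with the costs of Theorem~\ref{thm:main}(a) has exactly these offsets.
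\end{corollary}

\begin{proof}
The offset $1$ entered the proof of Theorem~\ref{thm:correct} only through $\rho_1(\mathbf a\zip\mathbf b)=\mathbf b\zip\mathbf a$, and this holds for every odd offset. So we may build the half-size circuit recursively from $\delta_1/2,\ldots,\delta_{m-1}/2\in\Z_{2^{m-1}}$ and use $\delta_0$ in the appended round.\qed
\end{proof}

\section{Rotation-Key Frontier}\label{sec:keys}

Suppose that only the offsets $g_1,\ldots,g_K$ have keys, and that a circuit calls $g_j$ exactly $c_j\geq0$ times, so that $R=\sum_jc_j$. The following results of~\cite[Section~6]{BMOY26} are now short consequences of the preceding sections.

\begin{theorem}[Key frontier]\label{thm:keys}
Let $m\geq2$. Every global circuit that calls only $g_1,\ldots,g_K$ satisfies
\[
\prod_{j=1}^K(c_j+1)\geq2^m
\qquad\text{and}\qquad
R\geq K\bigl(2^{m/K}-1\bigr).
\]
If $\alpha=m/K$ is an integer, then a scan circuit of depth $m$ attains the second bound with suitable keys, and in every global circuit attaining it the keys have valuations $0,\alpha,\ldots,(K-1)\alpha$ in some order.
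\end{theorem}

\begin{proof}
Here $\Sigma=\{\sum_jt_jg_j:0\leq t_j\leq c_j\}$, and $\Sigma=\Z_n$ by Theorem~\ref{thm:lower}. Counting and the inequality of arithmetic and geometric means give
\[
2^m\leq\prod_{j=1}^K(c_j+1)\leq(1+R/K)^K,
\]
which proves both bounds.

Let $\alpha$ be an integer. Take the keys $2^{k\alpha}$ for $0\leq k<K$, and perform the rotation of $C_m$ by $2^{k\alpha+r}$, where $0\leq r<\alpha$, as $2^r$ calls to $2^{k\alpha}$. This uses $K(2^\alpha-1)$ calls and leaves the depth unchanged.

Finally, if $R=K(2^\alpha-1)$, the two means are equal, so every $c_j$ is $2^\alpha-1$. Writing each $t_j$ in binary shows that $\Sigma$ is the set of subset sums of the $m$ residues $2^rg_j$ with $0\leq r<\alpha$. By Lemma~\ref{lem:basis}, the numbers $\nu_2(g_j)+r$ run through $0,\ldots,m-1$ once each. Intervals of length $\alpha$ that partition this range start at $0,\alpha,\ldots,(K-1)\alpha$.\qed
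\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Parallel-prefix circuits}

Identity~\eqref{eq:halving} is the basis of the divide-and-conquer prefix network~\cite{Skl60,LF80}. Keeping a subcube total next to each local prefix is the textbook scan on a hypercube~\cite{GGKK03}. The interleaving notation is taken from Misra's powerlists~\cite{Mis94}, where bit reversal is the map that exchanges concatenation and interleaving, and where structural induction replaces index calculations. Section~\ref{sec:scan} applies that method to the circuit of~\cite{BMOY26}. The doubling count in Lemma~\ref{lem:support} is also the standard lower-bound argument for message-passing scans; see Tr\"aff~\cite{Tra25}.

\subsection{Packed homomorphic routing}

For a commutative operation, rotating and combining at each power of two is the usual way to put a total in every slot~\cite{HS14}. The vector $A$ is an ordered version of that procedure. We learned from~\cite{BMOY26} that, in bit-reversed layout, masks preserve the order of the factors and the same rotations yield all prefixes.

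\subsection{Subset sums modulo a power of two}

Cambie, Gao, Kim, and Liu~\cite[Theorem~1.4]{CGKL25} showed that $m$ residues have distinct subset sums modulo $2^m$ exactly when their valuations are $0,\ldots,m-1$. They prove necessity twice, once with roots of unity, as in~\cite{BMOY26}, and once by a double count in a minimal counterexample. The alternation of colours used in Lemma~\ref{lem:basis} appears in their treatment of the moduli $2^m+1$ and $2^m+2$. For the modulus $2^m$ it gives the whole proof.

\section{Conclusion}

A bit-reversed scan consists of two interleaved scans of half the size, followed by one round with an odd offset. Together with a count of the slots on which an entry can depend, this proves $D^\star(m)=R^\star(m)=m$ for $m\geq2$ over every nontrivial monoid. Under the same hypotheses, the offset families of rotation-optimal scans are exactly those with one member of each valuation $0,\ldots,m-1$. The gaps left in~\cite{BMOY26} for key budgets that do not divide $m$ are not settled by these arguments.

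\begin{thebibliography}{BMOY26}

\bibitem[BMOY26]{BMOY26}
A.~Bkakria, M.-D. Mbodj, M.~Omar, and R.~Yaich.
Rotation-optimal noncommutative prefix scans in bit-reversed homomorphic layouts.
arXiv:2607.03631, 2026.

\bibitem[CGKL25]{CGKL25}
S.~Cambie, J.~Gao, Y.~Kim, and H.~Liu.
The Erd\H{o}s distinct subset sums problem in a modular setting.
\emph{Acta Arithmetica} 217:295--307, 2025. Numbering as in arXiv:2308.03748.

\bibitem[CKKS17]{CKKS17}
J.~H. Cheon, A.~Kim, M.~Kim, and Y.~Song.
Homomorphic encryption for arithmetic of approximate numbers.
In \emph{ASIACRYPT}, 2017.

\bibitem[CPL25]{CPL25}
G.~Cha, D.~Park, and J.-W. Lee.
Improved radix-based approximate homomorphic encryption for large integers via lightweight bootstrapped digit carry.
Cryptology ePrint Archive, Paper 2025/1740.

\bibitem[GGKK03]{GGKK03}
A.~Grama, A.~Gupta, G.~Karypis, and V.~Kumar.
\emph{Introduction to Parallel Computing}, second edition. Addison-Wesley, 2003.

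\bibitem[HS14]{HS14}
S.~Halevi and V.~Shoup.
Algorithms in HElib.
In \emph{CRYPTO}, 2014.

\bibitem[LF80]{LF80}
R.~E. Ladner and M.~J. Fischer.
Parallel prefix computation.
\emph{Journal of the ACM} 27(4):831--838, 1980.

\bibitem[Mis94]{Mis94}
J.~Misra.
Powerlist: a structure for parallel recursion.
\emph{ACM Transactions on Programming Languages and Systems} 16(6):1737--1767, 1994.

\bibitem[Skl60]{Skl60}
J.~Sklansky.
Conditional-sum addition logic.
\emph{IRE Transactions on Electronic Computers} EC-9(2):226--231, 1960.

\bibitem[Tr\"a25]{Tra25}
J.~L. Tr\"aff.
Communication round and computation efficient exclusive prefix-sums algorithms (for MPI\_Exscan).
arXiv:2507.04785, 2025.

\end{thebibliography}
\end{document}
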